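\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\WR}{W^{\mathrm R}}

\title{Selling Robbins Short on Bounded Data:\\ $\sqrt{\ln n}$ Regret and the Lower Half of the\\ Law of the Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A claim that $[0,1]$-valued observations have conditional mean $m_0$ is refuted if the best constant bet in hindsight becomes too rich, and the mixtures of Cover and Robbins profit when this happens. The claim is also refuted if that bet stays too poor. We ask how much can be earned in this second case. We show that Kolmogorov's integral, suitably normalised, gives the log-odds against staying below any monotone boundary, up to an additive constant. We then construct one explicit strategy that competes with the best boundary in hindsight. It sells short mixtures whose priors have infinite mass, and changes the prior as the best constant bet sets new records. Its regret is at most $(2+o(1))\sqrt{\ln V_n}$ on every path, where $V_n\le n$ is the intrinsic variance. On every path with bounded wealth and $V_n\to\infty$, its regret is $(1+o(1))\ln\ln V_n$. We prove that both constants, $2$ and $1$, are optimal. The strategy witnesses both halves of the law of the iterated logarithm. On a path whose limit superior in that law is $\rho<1$, its log-wealth is at least $(\ln V_n)^{1-\rho^2-o(1)}$.
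\end{abstract}

\section{Introduction}\label{sec:intro}
A forecaster asserts that each observation $X_n\in[0,1]$ has conditional mean $m_0$. A bettor can test the assertion by spreading one unit of money over constant betting fractions according to a prior. Her yardstick is an oracle who picks the best fraction after seeing the data. \citet{AR26} give a prior for which the regret against this oracle is logarithmic on all paths, and iterated-logarithmic on the paths where the bettor's wealth stays bounded. So either the bettor gets rich, or the oracle's log-wealth is at most $(1+o(1))\ln\ln V_n$. This is the upper half of the law of the iterated logarithm (LIL). They leave the lower half aside.

The lower half says that, if the forecaster is right, the oracle \emph{must} become that rich from time to time. Data on which no constant bet ever does well are too good to be true, as when a count is being steered towards its advertised rate. A mixture cannot exploit this, because it is never richer than the oracle. This suggests the following question.
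\begin{quote}
\emph{How much can a bettor earn from the oracle staying poor, if she does not know in advance how poor it will stay?}
\end{quote}
We answer it with sharp leading constants. Robbins' prior puts almost as much mass near zero as integrability allows. We go past that limit, to priors of infinite mass, and take the other side of the bet.

\paragraph{Setup.} Fix $m_0\in(0,1)$. Write $Y_i:=X_i-m_0$, $S_n:=\sum_{i\le n}Y_i$ and $V_n:=\sum_{i\le n}Y_i^2$. A constant bet $\lambda\in I_{m_0}:=[-1/m_0,1/(1-m_0)]$ has wealth $W_n(\lambda):=\prod_{i\le n}(1-\lambda Y_i)$. The oracle's wealth, its log-wealth and its record are
\[
W_n^*:=\max_{\lambda\in I_{m_0}}W_n(\lambda),\qquad \ell_n:=\ln W_n^*,\qquad L_n:=\max\{\tfrac12,\ell_1,\dots,\ell_n\}.
\]
Since $\ell_n\approx S_n^2/(2V_n)$, the floor $\frac12$ corresponds to one standard deviation.

A \emph{capital process} satisfies $K_n-K_{n-1}=\xi_nY_n$, where $\xi_n$ is a measurable function of $X_1,\dots,X_{n-1}$. A \emph{strategy} is a capital process that starts at $1$ and is non-negative on every path. Equivalently, it bets a fraction in $I_{m_0}$ in each round.

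A \emph{boundary} is a non-decreasing function $A:[0,\infty)\to[\frac12,\infty)$. Its \emph{Kolmogorov integral} is
\[
J_A(v):=\int_1^{v\vee1}\kappa(A(u))\,\frac{du}{u}.
\]
Here $\kappa$ is Breiman's exponent, defined in Section~\ref{sec:bg}. It decreases from $\kappa(\frac12)=1$ and satisfies $\kappa(\ell)\sim\sqrt{\ell/\pi}\,e^{-\ell}$. Hence $J_A(\infty)=\infty$ is the divergence condition in the classical integral test \citep{Erdos42}.

Theorem~\ref{th:price} shows that the odds against the oracle staying below $A$ until intrinsic time $v$ are $e^{J_A(v)}$, up to constant factors. The best such wager in hindsight is on the record curve itself. Our benchmark is therefore
\begin{equation}\label{eq:J}
J_n:=\max\bigl\{J_A(V_n):\ \ell_t\le A(V_t)\text{ for all }t\le n\bigr\}=\sum_{t=0}^{n-1}\kappa(L_t)\ln\frac{V_{t+1}\vee1}{V_t\vee1}.
\end{equation}
The \emph{regret} of a strategy $W$ is $J_n-\ln W_n$. All these quantities are deterministic functions of the path. For $V_n\ge1$,
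\begin{equation}\label{eq:Jrange}
\kappa(L_n)\ln V_n\le J_n\le\ln V_n .
\end{equation}

\paragraph{Contributions and roadmap.} Section~\ref{sec:prelims} gives background, and Section~\ref{sec:warm} justifies the benchmark. The main results concern one strategy $U$, built in Section~\ref{sec:main}.
\begin{enumerate}
\item \textbf{Competing with all boundaries at once.} The regret of $U$ is at most $2\sqrt{\ln V_n}+O(\ln\ln V_n)$ on every path. Its log-wealth is also at least $(\sqrt{J_n}-\sqrt{\ln\ln V_n})_+^2$, up to a term logarithmic in $J_n$ (Theorem~\ref{th:regret}).
\item \textbf{Typical paths and the full LIL.} If $U$ stays bounded and $V_n\to\infty$, then the regret, the benchmark $J_n$ and the record $L_n$ are all asymptotic to $\ln\ln V_n$. The LIL then holds with equality (Theorem~\ref{th:typical}). On paths that violate its lower half, $U_n\to\infty$ at an explicit rate (Corollary~\ref{cor:growth}).
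\item \textbf{Matching lower bounds.} The minimax regret over $T$ rounds is $(2+o(1))\sqrt{\ln T}$. Under the forecaster's claim, with $V_n\to\infty$, every strategy almost surely has regret at least $(1-o(1))\ln\ln V_n$ (Theorem~\ref{th:lower}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelims}
\subsection{Background}\label{sec:bg}
The letters $c,C$ denote positive absolute constants, which may change from line to line. We put $\mu:=\min\{m_0,1-m_0\}$.

\paragraph{Null laws.} Let $\mathcal P$ be the set of laws under which $\E[X_n\mid X_1,\dots,X_{n-1}]=m_0$ for all $n$. Under $P\in\mathcal P$, every strategy is a non-negative martingale. It is therefore almost surely bounded, and it reaches $1/\alpha$ with probability at most $\alpha$ \citep{Ville39}.

\paragraph{The oracle.} We use two results of \citet{AR26}. Their Lemma~B.9 states that $\ell_n\ge S_n^2/(\frac43|S_n|+2V_n)$, which gives
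\begin{equation}\label{eq:bern}
|S_n|\le\sqrt{2\ell_nV_n}+\tfrac43\ell_n .
\end{equation}
Their Theorem~4.2 concerns their modified Robbins mixture, which we call $\WR$. It implies that
\begin{equation}\label{eq:AR}
\ell_n\le(1+o(1))\ln\ln V_n\quad\text{on every path with }V_n\to\infty\text{ and }\sup_n\WR_n<\infty .
\end{equation}
We also need an elementary upper bound. Let $\eta>0$. We have $|\lambda|\le1/\mu$ on $I_{m_0}$, and $\ln(1-t)\le-t-t^2/(2+2\eta)$ for small $|t|$. So if $\beta$ is small enough, depending on $\eta$ and $m_0$, every path with steps $Y_i=\pm\beta$ satisfies
\begin{equation}\label{eq:small}
\ell_n\le\min\Bigl\{\frac{|S_n|}{\mu},\ (1+\eta)\frac{S_n^2}{2V_n}\Bigr\}.
\end{equation}

\paragraph{Kummer's function and Breiman's exponent.} With $(a)_j$ the rising factorial, let
\begin{equation}\label{eq:series}
\phi_k(\ell):={}_1F_1(-k;\tfrac12;\ell)=1-k\sum_{j\ge1}g_j(k)\frac{\ell^j}{j!},\qquad g_j(k):=\frac{(1-k)_{j-1}}{(1/2)_j}.
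\end{equation}
For $k\in[-\frac12,1]$ we have $2=g_1\ge g_2\ge\dots\ge0$. In this range, $\phi_k$ is therefore monotone on $[0,\infty)$ and $|\phi_k'(\ell)|\le2|k|e^\ell$.

The function $y(z)=\phi_k(z^2/2)$ is the even solution of $-\frac12y''+\frac z2y'=ky$ with $y(0)=1$. Thus $t^k\phi_k(B_t^2/2t)$ is a local martingale for a Brownian motion $B$ \citep{Shepp67}. Let $0<\kappa_0(\ell)<\kappa_1(\ell)<\cdots$ be the Dirichlet eigenvalues of this equation on $(-\sqrt{2\ell},\sqrt{2\ell})$ that have even eigenfunctions. They are continuous and strictly decreasing in $\ell$. By Sturm--Liouville theory, $k\mapsto\phi_k(\ell)$ is entire of order $\frac12$, and its zeros are simple and equal to these eigenvalues. Hadamard's theorem then gives the classical factorisation \citep[see][]{Kent80}
\begin{equation}\label{eq:product}
\phi_k(\ell)=\prod_{j\ge0}\Bigl(1-\frac{k}{\kappa_j(\ell)}\Bigr).
\end{equation}
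The exponent of \citet{Breiman67} is $\kappa:=\kappa_0$. Since $\phi_1(\ell)=1-2\ell$, we have $\kappa(\frac12)=1$. Appendix~\ref{app:prelims} proves the following estimates.

\begin{lemma}\label{lem:kummer}
As $\ell\to\infty$, $\kappa(\ell)\sim\sqrt{\ell/\pi}\,e^{-\ell}$. For $\ell\ge\frac12$ we have $|\kappa'(\ell)|\le C\kappa(\ell)$. For $\ell\ge\frac12$ and $-\frac12\le k\le\kappa(\ell)$,
\[
\phi_k(\ell)=\Bigl(1-\frac{k}{\kappa(\ell)}\Bigr)e^{\chi(k,\ell)},\qquad\text{where }\chi(0,\ell)=0\text{ and }|\partial_k\chi|\le C\ell .
\]
\end{lemma}

\subsection{Literature Review}
Mixtures of constant bets go back to \citet{Robbins70} and \citet{Cover91}. For bounded means, \citet{OJ24} and \citet{AR26} derive the upper LIL from regret bounds. \citet{Orabona26} shows that the priors with optimal expected rejection time lie at the edge of integrability. These works use proper priors. \citet{KPL25} use a centred mixture with an improper prior, of order $1/|\lambda|$ near zero, to obtain a finite-time upper LIL. Our mixtures are centred in the same way, but are more singular and are sold short.

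The closest work is on the game-theoretic lower LIL. \citet[Chapter~5]{SV01} prove it by combining long and short positions in constant bets over successive cycles, so the idea of shorting constant bets is theirs. \citet{SMT19} extend the approach to the full integral test in self-normalised form. These strategies are built for one boundary at a time, with the aim of making the capital unbounded. Here one strategy competes with all boundaries, and we find the optimal regret. We know of no earlier result of this kind, even for Brownian motion.

On the probabilistic side, the chance that Brownian motion stays below a boundary of roughly square-root shape was studied by \citet{Breiman67} and \citet{Uchiyama80}, among others. Theorem~\ref{th:price} is an estimate of that type for bounded martingales, proved with classical tools. The running maximum of normalised sums is the subject of the theorem of \citet{DE56}, extended to martingales by \citet{EM89}. \citet{Bal14} gives a finite-time lower LIL with a non-sharp constant. \citet{RR26} prove a sharp LIL for the oracle's log-wealth on iid data. The almost-sure behaviour of $L_n$ can be deduced from the Brownian case by the approximation of \citet{Strassen67}; for $L_n$, our contribution is the path-wise and finite-time form.

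Finally, adjusting a martingale at each new maximum is the device of \citet{Kennedy76} and \citet{AY79}. The limit $J_n/\ln\ln V_n\to1$ is an analogue of the law for sums of running minima \citep{Grenander65}.

\section{Warm Up: The Odds Against a Known Boundary}\label{sec:warm}
Let $E_A(v)$ be the set of paths on which $V_n\ge v$ for some $n$, and $\ell_t\le A(V_t)$ whenever $V_t<v$.

\begin{theorem}\label{th:price}
There is a constant $c(m_0)>0$ such that, for every boundary $A$ and every $v\ge1$,
\[
c(m_0)\,e^{-J_A(v)}\le\sup_{P\in\mathcal P}P(E_A(v))\le C\,e^{-J_A(v)} .
\]
\end{theorem}
The proof is in Appendix~\ref{app:warm}. The upper bound says that a ticket paying $e^{J_A(v)}/C$ on $E_A(v)$ is worth at most one unit under every null law. The lower bound and Ville's inequality say that no strategy can guarantee more than $e^{J_A(v)}/c(m_0)$ on $E_A(v)$, even if it knows $A$ and $v$. The constants do not depend on $A$. So $J_n$ is, up to an additive constant, the log-payoff of the best ticket in hindsight.

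\section{Regret Against All Boundaries: Short Robbins' Mixtures}\label{sec:main}
\paragraph{From Cover to Robbins and beyond.} For $k\in[-\frac12,1)$, define
\begin{equation}\label{eq:M}
M_n(k):=1+2k\int_0^1\Bigl(1-\frac{W_n(\lambda)+W_n(-\lambda)}{2}\Bigr)\frac{d\lambda}{\lambda^{1+2k}} .
\end{equation}
The bracket is an even polynomial that vanishes at zero, so the integral converges. It defines a capital process, with $\xi_n=k\int_0^1(W_{n-1}(\lambda)-W_{n-1}(-\lambda))\lambda^{-2k}\,d\lambda$.

For $k<0$, $M_n(k)$ is the mixture with density $|k||\lambda|^{-1-2k}$ on $[-1,1]$. At $k=-\frac12$ this is the uniform prior, and as $k\uparrow0$ it piles up near zero like Robbins' prior. At $k=0$ it is cash. For $k>0$ it is a short position in a prior of infinite mass, and it can become negative. The next lemma describes its value.

\begin{lemma}\label{lem:approx}
Let $\Lambda\ge1$, $V_n\ge C\Lambda^4$ and $\min\{\ell_n,S_n^2/(2V_n)\}\le\Lambda$. Put $\Delta:=C\Lambda^2/\sqrt{V_n}$. Then:
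\begin{enumerate}
\item[(a)] $|\ell_n-S_n^2/(2V_n)|\le\Delta$, and $\ell_{n+1}\le\ell_n+\Delta$ for every value of $X_{n+1}$.
\item[(b)] For all $k\in[-\frac12,1)$,
\[
\Bigl|\frac{M_n(k)}{\Gamma(1-k)(V_n/2)^k}-\phi_k(\ell_n)\Bigr|\le|k|\,e^{\ell_n}\Delta .
\]
\end{enumerate}
\end{lemma}
So a short position with index $k$ grows like $V_n^k$, and is wiped out roughly when $\kappa(\ell_n)$ falls to $k$. We will hold an index somewhat below $\kappa(L_n)$, and move all our wealth to a smaller index when the record rises.

\paragraph{Rolling the position.} Fix $\gamma\in[-\frac12,1]$ and $\eps\in(0,\frac12]$. With $C_0$ a sufficiently large absolute constant, put
\[
f(p):=\gamma(p-\eps)_+,\qquad\delta:=\min\{1,\,1-\gamma+\gamma\eps\},\qquad N:=\frac{C_0\ln(1/\eps)}{\delta},\qquad h:=N^{-3}.
\]
Note that $p-f(p)\ge\delta p$ for $p\in(0,1]$. Let $q_n$ be $\kappa(L_n)$ rounded up to the grid $\{e^{-jh}:j=0,1,\dots\}$. Let $\sigma$ be the first $n$ with $V_n\ge N^{20}$. Define $H=H^{\gamma,\eps}$ by
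\[
H_n:=1\quad(n\le\sigma),\qquad H_{n+1}:=H_n\,\frac{M_{n+1}(f(q_n))}{M_n(f(q_n))}\quad(n\ge\sigma).
\]

\begin{lemma}\label{lem:roll}
$H$ is a strategy. On every path and for all $n\ge\sigma$,
\begin{equation}\label{eq:roll}
\Bigl|\ln H_n-\sum_{t=\sigma}^{n-1}f(q_t)\ln\frac{V_{t+1}}{V_t}+\int_{q_n}^{q_\sigma}\frac{f'(p)}{p-f(p)}\,dp\Bigr|\le C\ln N .
\end{equation}
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:main}. For $\gamma>0$, the sum in \eqref{eq:roll} is the income from holding the position, and the integral is the cost of rolling it. An index closer to $\kappa(L_n)$ raises both. The estimate is two-sided, and we will use it for the lower bound as well.

\paragraph{The strategy.} Let $G_b$ be the set of multiples of $1/b$ in $[-\frac12,1)$, so that $|G_b|\le2b$. Define
\begin{equation}\label{eq:U}
U_n:=\frac13\WR_n+\frac13\sum_{i\ge2}\frac{H_n^{1,1/i}}{i(i-1)}+\frac13\sum_{i,b\ge1}\ \sum_{\gamma\in G_b}\frac{H_n^{\gamma,2^{-i}}}{i(i+1)\,b(b+1)\,|G_b|}.
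\end{equation}
The weights sum to one, and every strategy has wealth at most $\mu^{-n}$ at time $n$. So $U$ is a strategy. The terms with $\gamma=0$ are cash, so $U_n\ge c$. The first term keeps the regret bounds of \citet{AR26} against constant bets, up to $\ln3$. We write $\widetilde R_n:=J_n-\ln U_n$.

\begin{theorem}\label{th:regret}
On every path, for all $n$ with $V_n\ge e^e$,
\begin{align}
\widetilde R_n&\le2\sqrt{\ln V_n}+C\ln\ln V_n,\label{eq:worst}\\
\ln U_n&\ge\Bigl(\sqrt{J_n}-\sqrt{\ln\ln V_n}\Bigr)_+^2-C\ln(2+J_n).\label{eq:curve}
\end{align}
For $\alpha\in(0,1)$, on the Ville event $\{\sup_nU_n\le1/\alpha\}$ and for the same $n$,
\begin{equation}\label{eq:ville}
\widetilde R_n-C\le J_n\le\Bigl(\sqrt{\ln\ln V_n}+\sqrt{\ln\tfrac1\alpha+C\ln\bigl(2+\ln\ln V_n+\ln\tfrac1\alpha\bigr)}\Bigr)^2 .
\end{equation}
\end{theorem}
\begin{proof}
Write $s:=\ln V_n$ and $D:=\ln s\ge1$. For $\gamma\ge0$ we have $f(q_t)\ge\gamma\kappa(L_t)-\eps$. By \eqref{eq:Jrange}, $J_t\le C\ln N$ for $t\le\sigma$. Lemma~\ref{lem:roll} therefore gives
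\begin{equation}\label{eq:master}
\ln H_n^{\gamma,\eps}\ge\gamma J_n-\eps s-\int_\eps^1\frac{\gamma\,dp}{(1-\gamma)p+\gamma\eps}-C\ln N
\end{equation}
for $n\ge\sigma$. The same bound holds for $n<\sigma$, where $H_n=1$.

For \eqref{eq:worst}, take $\gamma=1$ and $\eps=1/i$ with $i=\lceil\sqrt s\rceil$. Then $\eps s\le\sqrt s$, and the integral equals $i-1\le\sqrt s$. Both $N$ and the inverse weight of this component in \eqref{eq:U} are at most $Ci^2$. This proves \eqref{eq:worst}.

If $J_n\le D$, then \eqref{eq:curve} follows from $U_n\ge c$. Otherwise, take $\eps=2^{-i}$ with $i=\lfloor\log_2s\rfloor$. Then $\eps s\le2$, and for $\gamma<1$ the integral in \eqref{eq:master} is at most $\gamma D/(1-\gamma)$. At $\gamma^*=1-\sqrt{D/J_n}$,
\[
\gamma^*J_n-\frac{\gamma^*}{1-\gamma^*}D=\bigl(\sqrt{J_n}-\sqrt D\bigr)^2 .
\]
Rounding $\gamma^*$ down to $G_b$, with $b=\lceil J_n\rceil$, loses at most $1$ and leaves $\delta\ge1/b$. Both $N$ and the inverse weight are then polynomial in $J_n$. This proves \eqref{eq:curve}.

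On the Ville event, \eqref{eq:curve} gives $\sqrt{J_n}\le\sqrt D+\sqrt{\ln(1/\alpha)+C\ln(2+J_n)}$. This forces $J_n\le C(D+\ln(1/\alpha))$. Substituting this back, and using $U_n\ge c$, gives \eqref{eq:ville}.
\end{proof}

\begin{remark}
Combine \eqref{eq:ville} with \eqref{eq:Jrange} and $\kappa(\ell)\ge ce^{-\ell}$. Under every $P\in\mathcal P$, with probability at least $1-\alpha$,
\[
\max_{t\le n}W_t^*\ge\frac{c\,\ln V_n}{\ln\ln V_n+\ln(1/\alpha)}\qquad\text{for all $n$ with }V_n\ge e^e .
\]
This is a time-uniform lower LIL for the oracle. By \eqref{eq:AR}, the power of $\ln V_n$ is sharp.
\end{remark}

\begin{theorem}\label{th:typical}
On every path with $V_n\to\infty$ and $\sup_nU_n<\infty$,
\[
\lim_n\frac{\widetilde R_n}{\ln\ln V_n}=\lim_n\frac{J_n}{\ln\ln V_n}=\lim_n\frac{L_n}{\ln\ln V_n}=\limsup_n\frac{|S_n|}{\sqrt{2V_n\ln\ln V_n}}=1 .
\]
Under any $P\in\mathcal P$, these conclusions hold almost surely on $\{V_n\to\infty\}$.
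\end{theorem}
\begin{proof}
Keep the notation $s,D$. By \eqref{eq:ville}, $J_n\le(1+o(1))D$. Then \eqref{eq:Jrange} gives $\kappa(L_n)\le2D/s$ for large $n$, so $L_n\ge D-\ln D-C$. Since $\WR\le3U$ is bounded, \eqref{eq:AR} applies, and hence $L_n/D\to1$. In particular $\ell_n=L_n$ infinitely often. Lemma~\ref{lem:approx}(a), with $\Lambda=2D$, now gives the statement about $S_n$.

To bound $J_n$ from below we use the long positions. Fix $g=1/b$ with $b\ge2$. Given a large $n$, consider $H^{-g,\eps}$ with $\eps=2^{-\lfloor\log_2s\rfloor}$. Its parameter $N$ is of order $D$. So $\sigma\le n$ and $h=o(1)$, and Lemma~\ref{lem:roll} gives
\[
\ln H_n\ge-ge^hJ_n+\frac{g}{1+g}\ln\frac{q_\sigma}{q_n\vee\eps}-C\ln N .
\]
This component has weight at least $c\,b^{-3}D^{-2}$ in $U$, so $\ln H_n\le o(D)$. By the first paragraph, $q_n\vee\eps\le CD/s$. Also $L_\sigma=O(\ln\ln V_\sigma)=o(D)$, so $\ln(1/q_\sigma)=o(D)$. Hence $\liminf_nJ_n/D\ge1/(1+g)$. Letting $b\to\infty$ gives $J_n/D\to1$. Finally $\widetilde R_n=J_n+O(1)$, because $U$ is bounded above and below.
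\end{proof}

\begin{remark}
Let $R_n=\ell_n-\ln\WR_n$ be the regret studied by \citet{AR26}. Their bound $R_n\le(1+o(1))\ln\ln V_n$ is loose on some paths where $\WR$ is bounded. Theorem~\ref{th:typical} shows that $\max_{t\le n}R_t\sim\ln\ln V_n$ on every path where $U$ is bounded and $V_n\to\infty$. So whenever their leading term is not attained, $U$ is unbounded.
\end{remark}

\section{Growth Rates When the Oracle Stays Poor}\label{sec:growth}
Theorem~\ref{th:typical} shows that $U$ is unbounded when the LIL fails. When it is the lower half that fails, the wealth tends to infinity at an explicit rate.

\begin{corollary}\label{cor:growth}
Consider a path with $V_n\to\infty$ and $\rho:=\limsup_n|S_n|/\sqrt{2V_n\ln\ln V_n}<1$. Then
\[
\ln U_n\ge(1-o(1))J_n\ge(\ln V_n)^{1-\rho^2-o(1)} .
\]
If in addition $\sup_nL_n\le a<\infty$, then $U_n\ge V_n^{\kappa(a)-o(1)}$.
\end{corollary}
\begin{proof}
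Lemma~\ref{lem:approx}(a) gives $L_n\le(\rho^2+o(1))\ln\ln V_n$. By \eqref{eq:Jrange}, $J_n\ge(\ln V_n)^{1-\rho^2-o(1)}$. Thus $\ln\ln V_n=o(J_n)$, and \eqref{eq:curve} gives $\ln U_n\ge(1-o(1))J_n$. For the last claim, use $J_n\ge\kappa(a)\ln V_n$.
\end{proof}
More generally, let $A$ be any boundary with $J_A(v)/\ln\ln v\to\infty$. By \eqref{eq:curve}, $\ln U_n\ge(1-o(1))J_A(V_n)$ uniformly over the paths that stay below $A$. By Theorem~\ref{th:price}, a bettor who knows $A$ cannot guarantee a larger leading term.

\section{Optimality of Both Regret Bounds}\label{sec:lower}
\begin{theorem}\label{th:lower}
\begin{enumerate}
\item With the infimum taken over all strategies, which may depend on $T$,
\[
\inf_W\ \max_{n\le T}\ \sup_{X_1,\dots,X_n}\,(J_n-\ln W_n)=(2+o(1))\sqrt{\ln T}\qquad\text{as }T\to\infty .
\]
\item For every strategy $W$ and every $P\in\mathcal P$, almost surely on $\{V_n\to\infty\}$,
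\[
\liminf_n\frac{J_n-\ln W_n}{\ln\ln V_n}\ge1 .
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. For the first part, we show that a strategy with smaller regret, hedged with $U$, would beat one of the rolled positions by a large factor on every continuation of a suitable set of initial segments. This is impossible in a fair game.

\section{Conclusions}
The family \eqref{eq:M} runs from the uniform prior, through priors of Robbins' type, to short positions in priors of infinite mass. The long positions profit when the oracle is too rich, and the short ones profit when it is too poor. Rolling the short position along the oracle's records collects Kolmogorov's integral for the best boundary in hindsight. The cost of not knowing that boundary is, to leading order, $2\sqrt{\ln V_n}$ in the worst case and $\ln\ln V_n$ on typical paths.

\paragraph{Limitations and future directions.} We have not optimised the absolute constants or the waiting time $\sigma$, and $U$ is not meant as a practical test. Its growth guarantee covers all paths with a given record curve, so a bet tailored to one alternative, such as negative autocorrelation, can earn much more. The constant $2$ is tied to the floor $\frac12$ in the definition of a boundary. A lower floor would require indices $k>1$, for which \eqref{eq:M} diverges. The second-order term of the minimax regret remains open.

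\appendix
\section{Proofs from Section~\ref{sec:prelims}}\label{app:prelims}
\begin{proof}[Proof of Lemma~\ref{lem:kummer}]
On the whole line, the even eigenfunctions are Hermite polynomials, with eigenvalues $0,1,2,\dots$. Domain monotonicity gives $\kappa_j>j$. The substitution $y=e^{z^2/4}u$ turns the equation into $-\frac12u''+(\frac{z^2}{8}-\frac14)u=ku$. Dropping the term $z^2/8$ gives $\kappa_j+\frac14\ge(2j+1)^2\pi^2/(16\ell)$. These two bounds yield
\begin{equation}\label{eq:tail}
\sum_{j\ge1}\frac1{\kappa_j(\ell)}\le C\ell .
\end{equation}
Differentiate \eqref{eq:series} and \eqref{eq:product} in $k$ at $k=0$. Since $g_j(0)\sim\sqrt{\pi/j}$,
\[
\sum_{j\ge0}\frac1{\kappa_j(\ell)}=\sum_{j\ge1}g_j(0)\frac{\ell^j}{j!}\sim\sqrt{\pi/\ell}\;e^\ell .
\]
With \eqref{eq:tail}, this proves the asymptotic formula for $\kappa$.

The ratio $\kappa_0/\kappa_1$ is continuous, smaller than one, and tends to zero. So it is at most $1-c$ on $[\frac12,\infty)$. Put $\chi:=\sum_{j\ge1}\ln(1-k/\kappa_j)$. For $k\le\kappa_0$, \eqref{eq:tail} gives $|\partial_k\chi|=\sum_{j\ge1}(\kappa_j-k)^{-1}\le C\ell$.

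Finally, let $k=\kappa(\ell)$. Then $|\chi|\le C\ell\kappa\le C$, so $|\partial_k\phi|=e^\chi/\kappa\ge c/\kappa$. Since $g_{j+1}\le g_j$, we also have $|\partial_\ell\phi|\le2k+(1-\phi_k(\ell))\le3$. Implicit differentiation gives $|\kappa'|\le C\kappa$.
\end{proof}

\section{Proofs from Section~\ref{sec:warm}}\label{app:warm}
\begin{proof}[Proof of Theorem~\ref{th:price}]
\textbf{Upper bound.} Fix $P\in\mathcal P$. Skorokhod's embedding for martingales \citep{Strassen67} realises $S_n=B_{T_n}$. Here $B$ is a Brownian motion in a filtration $(\mathcal G_t)$, and $T_{n+1}$ is its first exit after $T_n$ from a randomly chosen subinterval of $[S_n-1,S_n+1]$. Define
\[
Q_t:=2\int_0^t\sum_n\mathbf 1\{T_n<r\le T_{n+1}\}(B_r-S_n)\,dB_r .
\]
Then $\langle Q\rangle_t\le4t$, and It\^o's formula gives
\begin{equation}\label{eq:clock}
V_n+(B_t-S_n)^2=t+Q_t\qquad\text{for }t\in[T_n,T_{n+1}].
\end{equation}
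Let $\Omega_4$ be the whole space. For $j>4$ let $\Omega_j:=\{\sup_{t\le2^j}|Q_t|>2^{2j/3}\}$. These events lie in $\mathcal G_{2^j}$. The exponential martingale inequality gives $P(\Omega_j)\le2\exp(-2^{j/3}/8)$. So almost surely there is a last $j$ for which $\Omega_j$ occurs.

Suppose that $E_A(v)$ occurs, let $j$ be this last index, and let $2^j<t\le v/2$. Then $\sup_{r\le t}|Q_r|\le2t^{2/3}<t$. By \eqref{eq:clock}, every $n$ with $T_n\le t$ has $V_n\le t+2t^{2/3}<2t\le v$. Since $V$ does reach $v$, we have $t\in[T_n,T_{n+1})$ for such an $n$. With $a=A(2t)$, \eqref{eq:bern} gives $|B_t|\le1+\frac43a+\sqrt{2aV_n}$. Hence $B_t^2/2t<a+Ca^2t^{-1/3}$.

Put $a_i:=A(2^{i+2})+CA(2^{i+2})^22^{-i/3}$. We have shown that the following event occurs:
\[
D_j:=\bigl\{B_t^2/2t<a_i\text{ on }[2^i,2^{i+1}]\text{ for every $i>j$ with }2^{i+2}\le v\bigr\}.
\]
This event is convex and symmetric in $B$. By the inequality of \citet{Anderson55}, $P(D_j\mid\mathcal G_{2^j})$ is at most its value when $B_{2^j}=0$. In that case, at $t=2^{j+1}$, the density of $B_t/\sqrt t$ is at most $\sqrt2$ times the standard normal density.

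In logarithmic time, $B_t/\sqrt t$ is an Ornstein--Uhlenbeck process with generator $\frac12y''-\frac z2y'$. Kill it at $\pm\sqrt{2a_i}$. Its transition operator over time $\ln2$ then has norm $2^{-\kappa(a_i)}$ on $L^2$ of the standard normal law. Composing these operators gives
\[
P(D_j\mid\mathcal G_{2^j})\le\sqrt2\,\prod_i2^{-\kappa(a_i)},
\]
where $i$ ranges as in $D_j$. By Lemma~\ref{lem:kummer}, $\kappa(a_i)\ge\kappa(A(2^{i+2}))-C2^{-i/3}$. Since $\kappa\circ A$ is non-increasing and at most one, $\ln2\sum_i\kappa(a_i)\ge J_A(v)-j-C$. Therefore
\[
P(E_A(v))\le\sum_{j\ge4}P(\Omega_j\cap D_j)\le Ce^{-J_A(v)}\sum_{j\ge4}e^jP(\Omega_j)\le Ce^{-J_A(v)} .
\]

\textbf{Lower bound.} Put $k_i:=\kappa(A(2^i))$ and $\zeta_i:=B_{2^i}^2/2^{i+1}$. Let $F_i$ be the event that $|B_t|<\mu/2$ on $[0,1]$, and $B_t^2/2t<A(2^r)$ on $[2^r,2^{r+1}]$ for $0\le r<i$. The process $t^{k_i}\phi_{k_i}(B_t^2/2t)$ vanishes when $B_t^2/2t$ reaches $A(2^i)$. Optional stopping on $[2^i,2^{i+1}]$ gives
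\[
\E[\phi_{k_i}(\zeta_{i+1});F_{i+1}]=2^{-k_i}\,\E[\phi_{k_i}(\zeta_i);F_i].
\]
On $F_{i+1}$ we have $\kappa(\zeta_{i+1})>k_i\ge k_{i+1}$, so \eqref{eq:product} gives $\phi_{k_i}(\zeta_{i+1})\le\phi_{k_{i+1}}(\zeta_{i+1})\le1$. In the same way, $\phi_{k_0}(\zeta_0)\ge\phi_1(\zeta_0)\ge\frac12$ on $F_0$. Let $i$ be the least integer with $2^i\ge v$. By induction,
\[
P(F_i)\ge\tfrac12P(F_0)\,2^{-(k_0+\dots+k_{i-1})}\ge\tfrac14P(F_0)\,e^{-J_A(v)} .
\]
Let $F_i^\eta$ be defined like $F_i$, with $A/(1+\eta)$ in place of $A$. These open sets of paths increase to $F_i$ as $\eta\downarrow0$. Fix $\eta$ with $P(F_i^\eta)>\frac12P(F_i)$. Take iid fair steps $Y_t=\pm\beta$, and interpolate the points $(V_t,S_t)$ linearly. By Donsker's theorem, for small $\beta$ this path lies in $F_i^\eta$ with probability at least $\frac12P(F_i)$. By \eqref{eq:small}, $E_A(v)$ then occurs.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}
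\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Write $V=V_n$, $x=S_n/\sqrt V$ and $w(u)=W_n(u/\sqrt V)$. The hypotheses and \eqref{eq:bern} give $|x|\le3\sqrt\Lambda$. Taylor's formula and $\sum|Y_i|^3\le V$ give
\begin{equation}\label{eq:taylor}
|\ln w(u)+ux+u^2/2|\le|u|^3/\sqrt V\qquad\text{for }|u|\le\sqrt V/2 .
\end{equation}
Put $u_0:=32\sqrt\Lambda\le\sqrt V/2$. We have $\ln(1+t)\le t-t^2/4$ for $|t|\le1$, and $u_0\ge8|x|$. Hence
\begin{equation}\label{eq:far}
w(u)\le e^{-ux-u^2/4}\le e^{-u^2/8}\qquad\text{for }u_0\le|u|\le\sqrt V .
\end{equation}

\textbf{Part (a).} The function $\ln w$ is concave, vanishes at zero, and is negative at $\pm u_0$. So its maximum over all admissible bets is attained in $[-u_0,u_0]$. By \eqref{eq:taylor}, $|\ell_n-x^2/2|\le u_0^3/\sqrt V$. This argument needs only $|x|\le4\sqrt\Lambda$. It therefore also applies at time $n+1$, where $|S_{n+1}|/\sqrt{V_{n+1}}\le|x|+1/\sqrt V$. This gives the bound on $\ell_{n+1}$.

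\textbf{Part (b).} The case $k=0$ is trivial. Otherwise, \eqref{eq:M} can be written as a principal value:
\[
M_n(k)=kV^k\int_{\mathbb R}\bigl(\mathbf 1\{k>0\}-w(u)\mathbf 1\{|u|\le\sqrt V\}\bigr)\frac{du}{|u|^{1+2k}} .
\]
Replace the truncated $w(u)$ by $e^{-ux-u^2/2}$, symmetrise, and expand $\cosh(ux)$. Use $(2j)!=4^jj!\,(1/2)_j$ and
\[
\int_0^\infty u^{2j-1-2k}e^{-u^2/2}\,du=2^{j-k-1}\Gamma(j-k).
\]
The term free of $x$ contributes $\Gamma(1-k)(V/2)^k$ for either sign of $k$. The total is exactly $\Gamma(1-k)(V/2)^k\phi_k(x^2/2)$.

By \eqref{eq:taylor}, \eqref{eq:far} and part (a), the replacement changes the bracket by at most $Ce^{\ell_n}|u|^3/\sqrt V$ for $|u|\le u_0$. For $|u|>u_0$ it changes it by at most $Ce^{-u^2/8}|u|^3/\sqrt V$. Since $0<2-2k\le3$, the integral changes by at most $Ce^{\ell_n}\Lambda^2/\sqrt V$. Now divide by $\Gamma(1-k)(V/2)^k\ge cV^k$. Finally, replace $x^2/2$ by $\ell_n$, using part (a) and $|\phi_k'(\ell)|\le2|k|e^\ell$.
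\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:roll}]
Put $p_j:=e^{-jh}$, $a_j:=\kappa^{-1}(p_j)$ and $k_j:=f(p_j)\in[-\frac12,1)$. We say that time $t$ is at \emph{level} $j$ if $q_t=p_j$, that is, if $a_j\le L_t<a_{j+1}$. Call level $j$ \emph{active} if $p_j>\eps$. There are at most $N^4$ active levels. At the other levels $k_j=0$, and $H$ does not move. All implied constants below are absolute.

\textbf{Step 1 (Solvency).} Let $t\ge\sigma$ be at an active level $j$. By Lemma~\ref{lem:kummer}, $a_{j+2}\le C\ln(1/\eps)\le N$ and $a_{j+2}-a_{j+1}\ge ch$. Lemma~\ref{lem:approx}(a), with $\Lambda=N$, gives
\[
\ell_{t+1}\le\ell_t+CN^{-8}<a_{j+2}.
\]
So the level rises by at most one per round.

For $\ell\in[0,a_{j+2}]$, the value $\phi_{k_j}(\ell)$ lies between $1$ and $\phi_{k_j}(a_{j+2})$. Since $h$ is much smaller than $\delta$, we have $1-k_j/p_{j+2}\in[\delta/2,2]$. Also $|\chi(k_j,a_{j+2})|\le Ca_{j+2}p_j\le C$. Lemma~\ref{lem:kummer} therefore gives
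\begin{equation}\label{eq:margin}
c/N\le c\delta\le\phi_{k_j}(\ell)\le C\quad\text{and}\quad|k_j|e^\ell\le C\sqrt N\qquad\text{for }0\le\ell\le a_{j+2}.
\end{equation}
By Lemma~\ref{lem:approx}(b), for $r\in\{t,t+1\}$ and every value of $X_{t+1}$,
\begin{equation}\label{eq:rel}
M_r(k_j)=\Gamma(1-k_j)(V_r/2)^{k_j}\phi_{k_j}(\ell_r)\bigl(1+O(N^{-6})\bigr)>0 .
\end{equation}
Hence $H$ is a well-defined positive capital process.

\textbf{Step 2 (Holding).} Suppose the index $k_j$ is held from time $t_1$ to time $t_2$. The ratios telescope. By \eqref{eq:rel}, $\ln H$ changes by
\[
k_j\ln\frac{V_{t_2}}{V_{t_1}}+\ln\phi_{k_j}(\ell_{t_2})-\ln\phi_{k_j}(\ell_{t_1})+O(N^{-6}).
\]
Add these expressions over the active levels visited up to time $n$. The first terms give the sum in \eqref{eq:roll}, and the errors add up to $O(1)$. By \eqref{eq:margin}, the $\ln\phi$ terms at times $\sigma$ and $n$ are $O(\ln N)$. The remaining $\ln\phi$ terms pair up at the changes of level; here $\phi_0=1$ covers the exit from the last active level.

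\textbf{Step 3 (Rolling).} Suppose the level changes from an active $j$ to $j+1$ at time $t$. Then $\ell_t=L_t$, so $\kappa(\ell_t)\in(p_{j+2},p_{j+1}]$. By Lemma~\ref{lem:kummer}, this change contributes
\[
\ln\phi_{k_j}(\ell_t)-\ln\phi_{k_{j+1}}(\ell_t)=-\int_{p_{j+1}}^{p_j}f'(p)\Bigl(\frac1{\kappa(\ell_t)-f(p)}+O(\ell_t)\Bigr)dp .
\]
On this interval, $\kappa(\ell_t)-f(p)=(p-f(p))(1+O(h/\delta))$ and $\ell_t\le C\ln(e/p)$. Summing over the changes gives $-\int_{q_n}^{q_\sigma}f'(p)/(p-f(p))\,dp$. Since $|f'|\le\mathbf 1\{p>\eps\}$, the error is at most
\[
\frac{Ch}{\delta}\int_\eps^1\frac{dp}{\delta p}+C\int_0^1\ln\frac ep\,dp\le C .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
\begin{proof}
Part 2 follows from Theorem~\ref{th:typical}, because $W$ is almost surely bounded. The upper bound in part 1 follows from \eqref{eq:worst} and $V_n\le n$; when $V_n<e^e$, the regret of $U$ is at most a constant. It remains to prove the lower bound in part 1.

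Fix $r\in(0,2)$. Choose $\theta\in(0,1)$ so small that, with $\eta:=\theta^2/30$,
\begin{equation}\label{eq:theta}
2(1-2\eta)(1-\theta)-r(1+\theta)\ge\eta .
\end{equation}
We use iid fair steps $Y_t=\pm\beta$, with $\beta\le\mu$. By \eqref{eq:small}, we can fix $\beta$ so small that $\kappa(L_n)\ge1-\eta$ whenever $S_t^2\le V_t$ for all $t\le n$. Suppose that $T$ is large and that a strategy $W$ satisfies
\begin{equation}\label{eq:suppose}
J_n-\ln W_n\le r\sqrt{\ln(\beta^2T)}\qquad\text{on all paths, for all }n\le T .
\end{equation}
We derive a contradiction. This suffices, since $\ln(\beta^2T)\sim\ln T$ and $r<2$ is arbitrary. Put $\eps:=(1+\theta)/\sqrt{\ln(\beta^2T)}$ and $H:=H^{1,\eps}$. Then $h\le\eps^3$. On our paths $\sigma$ is deterministic, and $\sigma\le C\beta^{-2}\eps^{-40}$.

\textbf{Step 1 (Initial segments).} Let $F:=\{S_t^2\le V_t\text{ for all }t\le\sigma\}$. The process $1+(V_t-S_t^2)/\beta^2$ is an integer-valued martingale that starts at $1$ and is at most $1+t$. Stop it at time $\sigma$, or earlier if it becomes non-positive. Optional stopping gives $P(F)\ge1/(1+\sigma)$. On $F$ we have $q_\sigma\ge1-\eta$.

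\textbf{Step 2 (Overtaking).} We claim that on every infinite $\pm\beta$ path in $F$ there is an $n\ge\sigma$ with
\begin{equation}\label{eq:overtake}
W_n+U_n\ge e^{\eta/\eps}H_n .
\end{equation}
Suppose first that $q_n>\eps$ for all $n$. Then $q_n$ is eventually equal to some $p$, and Lemma~\ref{lem:roll} gives $\ln H_n=(p-\eps+o(1))\ln V_n$ as $n\to\infty$. By \eqref{eq:worst} and \eqref{eq:Jrange}, $\ln U_n\ge(p-h-o(1))\ln V_n$. Since $h<\eps$, the claim holds.

Otherwise, let $n>\sigma$ be the first time with $q_n\le\eps$. Write $\ln V_n=y^2/\eps^2$ with $y>0$. We have $q_t\le\kappa(L_t)+h$, and the integral in \eqref{eq:roll} equals $q_\sigma/\eps-1$. For large $T$, Lemma~\ref{lem:roll} therefore gives
\[
\ln H_n\le J_n-(\eps-h)\ln V_n-\frac{1-\eta}{\eps}+C\ln\frac1\eps\le J_n-\frac{(1-2\eta)(1+y^2)}{\eps}.
\]
If $|y-1|<\theta$, then $n\le T$ and $1+y^2\ge2(1-\theta)$. So \eqref{eq:suppose} and \eqref{eq:theta} give $\eps\ln(W_n/H_n)\ge\eta$.

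If $|y-1|\ge\theta$, we use $U$ instead. Since $V_n\ge N^{20}$ is large, \eqref{eq:worst} gives $\ln U_n\ge J_n-(2+\eta)y/\eps$. Also $1+y^2\le5(y-1)^2/\theta^2$. Hence
\[
\eps\ln\frac{U_n}{H_n}\ge(y-1)^2-3\eta(1+y^2)\ge\frac{(y-1)^2}{2}\ge\eta .
\]
This proves the claim.

\textbf{Step 3 (Contradiction).} On $F$, let $\tau$ be the first $n\ge\sigma$ that satisfies \eqref{eq:overtake}. Off $F$, let $\tau=\sigma$. This stopping time is finite on every path of a binary tree, so it is bounded by K\"onig's lemma. Since $H_\sigma=1$, optional stopping gives
\[
2=\E[W_\tau+U_\tau]\ge e^{\eta/\eps}\,\E[H_\tau;F]=e^{\eta/\eps}P(F)\ge c\beta^2\eps^{40}e^{\eta/\eps}.
\]
The right side tends to infinity with $T$, which is a contradiction.
\end{proof}

\end{document}
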